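\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,float,algorithmic,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Tradeoffs between arithmetic operations and roundoff\\
for linear DFT, DCT, and MDCT algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower and upper bounds relating the roundoff error of the discrete Fourier transform (DFT), the type-IV discrete cosine and sine transforms, and the modified discrete cosine transform to the number of real arithmetic operations (flops). The bounds concern linear algorithms, with no restriction on constants, memory, or structure, in the standard model in which every operation commits a small relative error. If the root-mean-square error, for white input and independent roundings, is $R$ times that of a single rounding, then a transform of size $N$ needs $\Omega\bigl(N\log^2N/(R\log\log\log N)^2\bigr)$ additions. In particular, no linear algorithm with $O(N\log^{1-\epsilon}N)$ flops can keep the $O(\sqrt{\log N})$ mean error of Cooley--Tukey. For power-of-two $N$ and fixed $\eta>0$, the bound is attained up to a constant factor, triple logarithm included, whenever $2\le R\le(\log N)^{1/2-\eta}$. We also show that the least first-order worst-case error growth attainable with $S\ge N(\log N)^{1+\eta}$ flops is $\Theta(1+\log N/\log\log(S/N))$. Thus the classical $O(\log N)$ error bound can be beaten, but with polynomially many flops only by a factor of order $\log\log N$.
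\end{abstract}

\section{Introduction}

In this paper, we ask how many real additions and multiplications (\emph{flops}) it takes to compute a Fourier or cosine transform to a given floating-point accuracy. Shao and Johnson~\cite{ShaoJo} lowered the count for the type-IV discrete cosine and sine transforms (DCT-IV and DST-IV), and for the modified DCT (MDCT), to $\frac{17}{9}N\log_2N+O(N)$, using a rescaled fast Fourier transform (FFT)~\cite{JohnsonFr}. They attached one condition to these savings: the algorithm should keep the $O(\sqrt{\log N})$ mean error growth and the $O(\log N)$ error bound of Cooley--Tukey \cite{GenSan,Weinstein,Schatzman}. The minimum count was left open. Since then, the leading constant for the discrete Fourier transform (DFT) has been lowered again~\cite{AlmanRao}, and in exact arithmetic the count has recently fallen to $O(N\log^{1-\epsilon}N)$ for a small $\epsilon>0$ \cite{OpenAI,YaoLiu}. We show that, in the usual model of roundoff, no linear algorithm can make a saving of the latter kind and still meet the accuracy condition.

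A \emph{linear algorithm} is a fixed sequence of additions, subtractions, and multiplications by arbitrary real constants. In the \emph{standard model} of floating-point arithmetic~\cite{Higham}, the result of each operation is multiplied by a factor $1+\delta$ with $|\delta|\le u$. For a normalized transform, the \emph{worst-case growth} $K$ is the least number for which the $L_2$ error is at most $(Ku+O(u^2))\|x\|$. The \emph{mean growth} $R$ is the first-order root-mean-square relative error for white input and independent zero-mean $\delta$'s, in units of their standard deviation. (Formulas are given in Sec.~\ref{sec:model}.) Cooley--Tukey has $K=O(\log N)$ and $R=O(\sqrt{\log N})$.

Call a real orthogonal $N\times N$ matrix \emph{flat} if its entries are at most $2/\sqrt N$ in magnitude. Examples are the orthonormal DCTs and DSTs of types II--IV, the Walsh--Hadamard transform, and the unitary complex DFT regarded as a real map.

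\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ such that, in the standard model, every linear algorithm that computes a flat transform of size $N\ge N_0$ with $A$ additions and subtractions satisfies
\begin{align}
AR^2&\ge cN\left(\frac{\ln N}{\ln\ln\ln N}\right)^2,\label{eq:mainR}\\
K&\ge c\left(1+\frac{\ln N}{\ln\ln(A/N+\ln N)}\right).\label{eq:mainK}
\end{align}
The same bounds hold for the MDCT.
\end{theorem}

An algorithm with the mean error of Cooley--Tukey can therefore save at most a factor $O((\log\log\log N)^2)$ in flops. One with $O(N\log^{1-\epsilon}N)$ flops must have $R\ge(\log N)^{(1+\epsilon)/2-o(1)}$. The iterated logarithms may look like a defect of the proof, but they cannot be removed from Theorem~\ref{thm:lower}, because there are algorithms that attain them.

\begin{theorem}\label{thm:tight}
Fix $0<\eta<\frac12$, and consider linear algorithms, in the standard model, for the DFT, DCT-IV, DST-IV, or MDCT of a sufficiently large power-of-two size $N$.

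(a) If $S\ge N(\ln N)^{1+\eta}$, the least worst-case growth attainable with at most $S$ flops is
\[
\Theta\left(1+\frac{\log N}{\log\log(S/N)}\right).
\]

(b) If $2\le\rho\le(\ln N)^{1/2-\eta}$, the least number of flops needed for mean growth $R\le\rho$ is
\[
\Theta\left(\frac{N\log^2N}{\rho^2(\log\log\log N)^2}\right).
\]
The implied constants depend only on $\eta$.
\end{theorem}

Some cases are collected in Table~\ref{tab:summary}. Note that part~(b) stops short of the Cooley--Tukey level $R\asymp\sqrt{\log N}$. There our bounds differ by a factor $(\log\log\log N)^2$, which we remove only for algorithms with bounded cancellation (Sec.~\ref{sub:entropy}).

\begin{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
constraint & minimized & order of the minimum\\
\hline\hline
$N\log^2N$ flops & $K$ & $\log N/\ell$\\
\hline
$N^2$ flops & $K$ & $\log N/\log\log N$\\
\hline
$R\le2$ & flops & $N\log^2N/\ell^2$\\
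\hline
$R\le(\log N)^{1/4}$ & flops & $N\log^{3/2}N/\ell^2$\\
\hline
$R\le\sqrt{\log N}$ & flops & $N\log N/\ell^2$ to $N\log N$\\
\hline
\end{tabular}
\caption{\label{tab:summary}Linear algorithms in the standard model, with $\ell=\log\log\log N$}
\end{table}

These are theorems about the model in which FFT errors are customarily analyzed. The lower bounds limit what can be guaranteed from the $1+\delta$ rule. They do not cover methods that use the exactness of particular machine operations to simulate a longer word~\cite{Dekker}. The algorithm in part~(a) needs no statistical assumption. The one in part~(b) repeats operations and relies on the independence of their errors, which deterministic rounding would not provide.

Earlier $N\log N$ lower bounds restrict the form of the algorithm. Morgenstern~\cite{Morgenstern} requires bounded constants, and his bound vanishes when the transform is normalized. The closest work is that of Ailon, who introduced entropy arguments for orthogonal gates~\cite{Ailon13}. He then proved an $\Omega(N\log N/\chi)$ bound for algorithms built from rotations and scalings in which every partial product has condition number at most $\chi$, provided that any extra memory ends up with contents of small norm~\cite{Ailon14}. He also showed that a fast in-place algorithm suffers overflow or underflow in fixed point, and asked for consequences for accuracy beyond the in-place setting~\cite{Ailon15}. Condition numbers do not determine floating-point error, however. Rescaling the intermediate values, as in \cite{JohnsonFr,ShaoJo}, changes the former and leaves the error of every addition unchanged. Theorem~\ref{thm:lower} involves only the error at the output, so it is unaffected by rescaling and allows any use of memory.

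Several ingredients are borrowed. Our potential is a variant of Ailon's, written with the quasi-linear map of Kalton and Peck~\cite{KaltonPeck}, and we estimate it by the interpolation method of Rochberg and Weiss~\cite{RochbergWeiss}. The main difficulty is cancellation, which we reduce to a problem about electrical networks. Schild, Rao, and Srivastava~\cite{SRS} proved that the entrywise absolute value of the transfer-impedance matrix of an $n$-vertex network has norm $O(\log^2n)$, a bound since sharpened in~\cite{GNS}. We use their elimination and level-set estimates to prove a version that is independent of $n$, for a contraction that approximates this matrix outside a small subspace. The upper bounds combine compensated summation~\cite{Kahan} with an averaging over translations, suggested by the way Godefroy and Kalton turn a Lipschitz lifting into a linear one~\cite{GodefroyKalton}.

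We begin by reviewing the error model. Then we reduce Theorem~\ref{thm:lower} to a lemma on networks, which is proved in the section that follows. Next, we construct the new FFTs and count their flops, and finally we transfer the results to the DCT-IV, DST-IV, and MDCT.

\section{Review of the roundoff model}\label{sec:model}

\subsection{Linear algorithms}

Each operation $g$ has the form $v_g=v'\pm v''$ or $v_g=\alpha v'$, where $v'$ and $v''$ are inputs or earlier results and $\alpha$ is an exact real constant. We call both operations of the first form \emph{additions}. Complex arithmetic is expanded into real arithmetic. Without roundoff the outputs are $y=Fx$, where $F$ has $N$ orthonormal rows $\vf_k$ and at most $2N$ columns. The coordinate vectors are $\ve_j$, and $\|\cdot\|$ is the Euclidean or operator norm.

Two vectors are attached to each operation. Its exact result is $\ip{a_g}{x}$, and adding $1$ to that result changes the output by a vector $b_g$. If each result is multiplied by $1+\delta_g$, the part of the output error that is linear in the $\delta_g$ is
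\begin{equation}
\mathcal{E}(x,\delta)=\sum_g\delta_g\ip{a_g}{x}\,b_g.\label{eq:err}
\end{equation}
We define the \emph{weight} $w_g=\|a_g\|\|b_g\|$, which does not change when $v_g$ is rescaled. Let $W$ be the total weight of all operations and $W_+$ that of the additions.

\subsection{Error growth in terms of weights}

The two growth factors are
\begin{equation}
K=\max_{\|x\|\le1,\;|\delta_g|\le1}\|\mathcal{E}(x,\delta)\|,\qquad R^2=\frac1N\sum_gw_g^2.\label{eq:KR}
\end{equation}
To interpret $R$, let $\EE xx^T=I$, and let the $\delta_g$ have mean zero and variance $\sigma^2$ and be independent of each other and of $x$. Then $\EE\|\mathcal{E}\|^2/\EE\|y\|^2=\sigma^2R^2$. The computed output is multilinear in the $\delta_g$, and distinct monomials are uncorrelated, so the higher-order terms can only increase the mean-square error.

Both factors are bounded below by the weights:
\begin{equation}
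AR^2\ge W_+^2/N,\qquad K\ge W/(3N).\label{eq:fromW}
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, a suitable choice of signs $\delta_g$ shows that $\sum_g|\ip{a_g}{x}||\ip{b_g}{z}|\le K\|x\|\|z\|$ for all $x$ and $z$. Averaging over independent standard Gaussian vectors gives $\frac2\pi W\le\sqrt2NK$.

If $F$ is flat and $N>4$, no output is a multiple of an input. Hence $y_k$ is obtained from some addition $g$ by a (possibly empty) chain of multiplications, and $\|a_g\||(b_g)_k|=1$. Different outputs come from different additions, so $N$ additions have weight at least $1$, and
\begin{equation}
A\ge N,\qquad W_+\ge N,\qquad R\ge1.\label{eq:trivial}
\end{equation}

\section{Lower bound from entropy}\label{sec:lower}

In this section $F$ is flat and $N$ is large (in particular, $\ln N\ge20$). We will prove that
\begin{equation}
W_+\ge\frac{c'N\ln N}{\ln\ln(A/N+\ln N)}\label{eq:W}
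\end{equation}
for an absolute constant $c'>0$. With (\ref{eq:fromW}) and (\ref{eq:trivial}), this gives (\ref{eq:mainK}). It also gives (\ref{eq:mainR}) when $A\le N\ln^2N$, and for larger $A$ that bound follows from $R\ge1$. The MDCT is treated in Sec.~\ref{sec:dct}.

\subsection{Weights in terms of entropy}\label{sub:entropy}

Let $s:\RR^N\to\RR^N$ be \emph{homogeneous}, meaning that $s(ta)=ts(a)$ for all real $t$. Write each addition as $a_g=p_g-q_g$, where $p_g$ and $\pm q_g$ are the vectors of its operands, and define its \emph{defect}
\[
d_g=s(a_g)-s(p_g)+s(q_g).
\]
Run the algorithm on the vector-valued inputs $s(\ve_j)$, adding $d_g$ to the result of each addition. By induction, operation $g$ then produces $s(a_g)$. Therefore
\[
s(\vf_k)=\sum_jF_{kj}\,s(\ve_j)+\sum_g(b_g)_k\,d_g.
\]
Take the inner product with $\vf_k$ and sum over $k$. Since $\sum_kF_{kj}\vf_k=\ve_j$ and $\|F^Tb_g\|=\|b_g\|$, we obtain
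\begin{multline}
\Phi(s):=\sum_k\ip{\vf_k}{s(\vf_k)}-\sum_j\ip{\ve_j}{s(\ve_j)}\\
=\sum_g\ip{F^Tb_g}{d_g}\le\sum_g\|b_g\|\|d_g\|.\label{eq:identity}
\end{multline}

We want a map $s$ with large $\Phi(s)$ and small defects. The starting point is the Kalton--Peck map
\[
\Omega(a)_j=a_j\ln(\|a\|/|a_j|),
\]
with $\Omega(a)_j=0$ when $a_j=0$. It is homogeneous, and it satisfies
\begin{gather}
\|\Omega(a+a')-\Omega(a)-\Omega(a')\|\le2(\|a\|+\|a'\|),\label{eq:quasi}\\
\|\Omega(a)\|\le(1+\tfrac12\ln N)\|a\|.\label{eq:size}
\end{gather}
To check these, let $\psi(t)=-t\ln|t|$, so that $\Omega(a)_j=\psi(a_j)+a_j\ln\|a\|$. For $t,t'$ of the same sign, $|\psi(t)+\psi(t')-\psi(t+t')|\le|t+t'|\ln2$, by the bound on binary entropy. The left side is symmetric in $t$, $t'$, and $-t-t'$, two of which have the same sign. It is therefore at most $(|t|+|t'|)\ln2$ in every case. If we normalize $\|a\|+\|a'\|=1$, each of the three terms of the form $a\ln\|a\|$ has norm at most $1/\mathrm{e}$, and (\ref{eq:quasi}) follows from $\ln2+3/\mathrm{e}<2$. For a unit vector, (\ref{eq:size}) follows from $0\le\psi(|a_j|)\le|a_j|\ln\sqrt N+1/(\mathrm{e}\sqrt N)$.

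Because $F$ is flat and $\Omega(\ve_j)=0$,
\begin{equation}
\Phi(\Omega)=\sum_{k,j}F_{kj}^2\ln\frac1{|F_{kj}|}\ge\frac N2\ln\frac N4.\label{eq:Phi}
\end{equation}
This already settles one class of algorithms. Say that the \emph{cancellation} is at most $\kappa$ if $\|p_g\|+\|q_g\|\le\kappa\|a_g\|$ for every addition. (The radix-2 FFT of complex data, with the usual complex products, adds only orthogonal vectors and has $\kappa\le\sqrt2$.) Then (\ref{eq:identity}), (\ref{eq:quasi}), and (\ref{eq:Phi}) give $W_+\ge N\ln(N/4)/(4\kappa)$, and hence
\begin{equation}
AR^2\ge\frac{N\ln^2(N/4)}{16\kappa^2},\qquad K\ge\frac{\ln(N/4)}{12\kappa}.\label{eq:kappa}
\end{equation}
For bounded $\kappa$, the $O(\log N)$ error bound is thus optimal, and mean error $O(\sqrt{\log N})$ requires $\Omega(N\log N)$ flops.

\subsection{Cancellation in terms of a graph}

In general, (\ref{eq:quasi}) bounds a defect by the size of the \emph{operands}, whereas the rounding error is proportional to the size of the \emph{result}. We must replace $\Omega$ by a map that behaves better on the nearly equal pairs that the given algorithm subtracts. The following lemma, proved in Sec.~\ref{sub:lift}, supplies one.

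\begin{lemma}\label{lem:lift}
Consider a connected loopless multigraph whose vertices are distinct points of $\RR^N$ and whose $m$ edges have weights $\omega_e>0$. There are an orthogonal projection $P$ of rank at least $0.99N$ and vectors $s_x\in\RR^N$, one for each vertex, such that the numbers
\[
\varepsilon_e=\frac{\|s_x-s_y-\Omega(P(x-y))\|}{\|x-y\|},\qquad e=(x,y),
\]
satisfy $\sum_e\omega_e\varepsilon_e\le C\ln\ln(m/N+\ln N)\sum_e\omega_e$, where $C$ is an absolute constant.
\end{lemma}

Call an addition \emph{proper} if $p_g$, $q_g$, $a_g$, and $b_g$ are all nonzero. The other additions contribute nothing to (\ref{eq:identity}), since they have $d_g=0$ or $b_g=0$. Write $\hat a=a/\|a\|$. For each proper addition, we create edges of weight $w_g$ from $0$ to each of $\hat p_g$, $\hat q_g$, and $\hat a_g$, and one from $\hat p_g$ to $\hat q_g$ if these points differ. We also create edges of weight $1$ from $0$ to each $\ve_j$ and each $\vf_k$. Finally, for every edge $(x,y)$ so far, we add an edge $(-x,-y)$ of the same weight. The graph is connected, and by (\ref{eq:trivial}),
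\[
m\le8A+4N\le12A,\qquad\sum_e\omega_e\le12W_+.
\]

Apply Lemma~\ref{lem:lift}. Since $\Omega$ is odd and the graph is symmetric, replacing $s_x$ by $(s_x-s_{-x})/2$ does not increase $\sum\omega_e\varepsilon_e$. After this replacement $s_0=0$, and $s(tx)=ts_x$ defines a homogeneous map on the lines through the nonzero vertices. We set $s=0$ elsewhere.

Consider a proper addition $a=p-q$, and suppose that $\|p\|\ge\|q\|$ (the other case is symmetric). Then $a=a'+a''$, where
\[
a'=\|q\|(\hat p-\hat q),\qquad a''=(\|p\|-\|q\|)\hat p.
\]
Here $\|a''\|\le\|a\|$ and $\|a'\|\le2\|a\|$, however severe the cancellation. Correspondingly,
\[
s(p)-s(q)=\|q\|(s_{\hat p}-s_{\hat q})+(\|p\|-\|q\|)s_{\hat p}.
\]
The two terms on the right differ from $\Omega(Pa')$ and $\Omega(Pa'')$ by $\|a'\|\varepsilon_{(\hat p,\hat q)}$ and $\|a''\|\varepsilon_{(\hat p,0)}$ in norm, the first being absent if $\hat p=\hat q$. Likewise, $s(a)$ differs from $\Omega(Pa)$ by $\|a\|\varepsilon_{(\hat a,0)}$. Applying (\ref{eq:quasi}) to $Pa'$ and $Pa''$ gives
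\[
\|d_g\|\le\|a_g\|\Bigl(6+2\sum_{e\text{ created for }g}\varepsilon_e\Bigr).
\]
Moreover, $|\Phi(s)-\Phi(\Omega\circ P)|$ is at most the sum of $\varepsilon_e$ over the edges created for the $\ve_j$ and $\vf_k$. So (\ref{eq:identity}) yields
\begin{align}
\Phi(\Omega\circ P)&\le6W_++2\sum_e\omega_e\varepsilon_e\nonumber\\
&\le\bigl[6+24C\ln\ln(12A/N+\ln N)\bigr]W_+.\label{eq:upperPhi}
\end{align}

It remains to see that $P$ destroys little of the entropy. For a unit vector $a$, (\ref{eq:quasi}) and (\ref{eq:size}) give
\[
\|\Omega(a)-\Omega(Pa)\|\le(1+\tfrac12\ln N)\|a-Pa\|+3.
\]
Over an orthonormal basis, $\sum\|a-Pa\|^2\le N/100$, and hence $\sum\|a-Pa\|\le N/10$. Using this for both bases in (\ref{eq:identity}), together with (\ref{eq:Phi}), we find $\Phi(\Omega\circ P)\ge N(0.4\ln N-7)$. Comparison with (\ref{eq:upperPhi}) proves (\ref{eq:W}).

\subsection{Lemma~\ref{lem:lift} from localization}\label{sub:lift}

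A \emph{network} is a finite connected loopless multigraph on a vertex set $V$, with $m$ arbitrarily oriented edges and conductances $\gamma_e>0$. The \emph{gradient} of $f:V\to\RR$ is the vector with entries
\[
(\nabla f)_e=\sqrt{\gamma_e}\,(f(x)-f(y)),\qquad e=(x,y).
\]
Let $\G\subseteq\RR^m$ be the space of gradients, and let $\Pi$ be the orthogonal projection onto it (the transfer-impedance matrix). We write $|B|$ for the entrywise absolute value and $\preceq$ for the positive-semidefinite order. In Sec.~\ref{sec:local} we prove:

\begin{lemma}\label{lem:local}
For every network and every $D=2^\beta$ with integer $\beta\ge4$, there are a symmetric matrix $B$ and a subspace $\G'$ of codimension at most $9m/D$ in $\G$ such that
\[
0\preceq B\preceq\Pi,\qquad\bigl\||B|\bigr\|\le2^{17}\beta^8,
\]
and $\|z-Bz\|\le\|z\|/D$ for all $z\in\G'$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lift}]
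Take $\gamma_e=\omega_e/\|x-y\|^2$, and let $D$ be the least power of two that is at least $900m/N+\ln N$. Let $Z_0$ be the $m\times N$ matrix with rows $\sqrt{\gamma_e}(x-y)$. Its columns are the gradients of the coordinate functions. Let $P$ project onto $\{\zeta:Z_0\zeta\in\G'\}$, which has codimension at most $9m/D\le N/100$. Then $Z=Z_0P$ has its columns in $\G'$, and its Frobenius norm satisfies $\|Z\|_F^2\le\sum\omega_e$.

Let $Y$ be obtained by applying $\Omega$ to each row of $Z$. The columns of $\Pi Y$ are gradients, so its rows have the form $\sqrt{\gamma_e}(s_x-s_y)$. This defines the vectors $s_x$. With $\Gamma=Y-\Pi Y$, we have $\|\Gamma\|_F^2=\sum\omega_e\varepsilon_e^2$. By Cauchy--Schwarz and the choice of $D$, it suffices to show that $\|\Gamma\|_F=O(\ln\beta)\|Z\|_F$.

For a matrix $M$ with rows $M_e$, and complex $\theta$, put
\[
M(\theta)_{ej}=M_{ej}\,(\|M_e\|/|M_{ej}|)^\theta,
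\]
keeping zero entries zero. The rows of the derivative $M'(0)$ are $\Omega(M_e)$. Consider the entire function
\[
\varphi(\theta)=\sum_{e,e',j}\Gamma(-\theta)_{ej}\,(I-B)_{ee'}\,Z(\theta)_{e'j}.
\]
For imaginary $\theta$ the entries only change phase, and $\|I-B\|\le1$, so $|\varphi|\le\|\Gamma\|_F\|Z\|_F$. For $t=\operatorname{Re}\theta\in[-1,1]$, the inequality $\xi^{1+t}\zeta^{1-t}\le\frac{1+t}2\xi^2+\frac{1-t}2\zeta^2$ for positive numbers shows that
\[
\sum_j|\Gamma(-\theta)_{ej}||Z(\theta)_{e'j}|\le\|\Gamma_e\|\|Z_{e'}\|.
\]
Thus $|\varphi|\le\Lambda\|\Gamma\|_F\|Z\|_F$ on this strip, where $\Lambda=1+2^{17}\beta^8$. The three-lines theorem, applied to each half of the strip, improves $\Lambda$ to $\Lambda^{|t|}$. Cauchy's estimate on the circle $|\theta|=1/\ln\Lambda$ now gives
\[
|\varphi'(0)|\le\mathrm{e}\,(\ln\Lambda)\|\Gamma\|_F\|Z\|_F.
\]
On the other hand, $B\Gamma=0$ because $\Pi\Gamma=0$, and $\ip{\Gamma}{Y}=\|\Gamma\|_F^2$. Hence
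\[
\varphi'(0)=\|\Gamma\|_F^2-\ip{\Gamma'(0)}{(I-B)Z}.
\]
By (\ref{eq:size}), $\|\Gamma'(0)\|_F\le D\|\Gamma\|_F$, while $\|(I-B)Z\|_F\le\|Z\|_F/D$. We conclude that $\|\Gamma\|_F\le(1+\mathrm{e}\ln\Lambda)\|Z\|_F$, as required.
\end{IEEEproof}

\section{Localization from relaxation on small sets}\label{sec:local}

We now prove Lemma~\ref{lem:local}. The matrix $B$ will describe $O(\beta^3)$ sweeps of a relaxation method that solves Laplace's equation on small overlapping sets of vertices. After reviewing some facts about networks, we choose the sets, show that the method converges on most of $\G$, and then bound $|B|$.

\subsection{Review of electrical networks}

The estimates in this subsection are adapted from~\cite{SRS}. Let $L=\nabla^T\nabla$ be the Laplacian, and put $J(f)=\frac12\|Lf\|_1$. Since the entries of $Lf$ sum to zero, the current across any level $t$ of $f$ is at most $J(f)$:
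\begin{equation}
\sum_{\substack{e=\{x,y\}\\f(x)>t\ge f(y)}}\!\!\gamma_e(f(x)-f(y))=\!\sum_{f(x)>t}\!(Lf)(x)\le J(f).\label{eq:flux}
\end{equation}
We need two consequences. First, the \emph{slice} $f^{[t,t']}=\min(\max(f,t),t')-t$ is supported in $\{f>t\}$. Its difference across an edge is at most that of $f$, so integrating (\ref{eq:flux}) over $[t,t']$ gives
\begin{equation}
\|\nabla f^{[t,t']}\|^2\le(t'-t)J(f).\label{eq:slice}
\end{equation}
Second, if $0\le f\le1$, $0<\tau\le1$, and $\xi\in\RR^m$ is nonnegative, then
\begin{multline}
\ip{\xi}{|\nabla f|}^2\le J(f)\bigl(1+\ln\tfrac1\tau\bigr)\\
\times\sum_e\xi_e^2\sum_{x\in e}\bigl(f(x)+\tau\mathbf{1}_{f(x)>0}\bigr).\label{eq:l1}
\end{multline}
To see this, omit the edges on which $f$ vanishes at both ends, and put $M_e=\max(f(x),f(y),\tau)$ on the others. The left side is at most $\sum\xi_e^2M_e$ times $\sum(\nabla f)_e^2/M_e$. The first of these is bounded by the double sum in (\ref{eq:l1}). In the second, $|f(x)-f(y)|/M_e$ is at most the integral of $1/\max(t,\tau)$ between the two values. By (\ref{eq:flux}), the second sum is therefore at most $J(f)\int_0^1dt/\max(t,\tau)=J(f)(1+\ln\frac1\tau)$.

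For a proper subset $U\subset V$, let $\Pi_U$ project orthogonally onto the gradients of functions supported in $U$. Let $H_Uf$ be the function that equals $f$ outside $U$ and satisfies $LH_Uf=0$ on $U$. Then
\begin{equation}
\nabla H_U=(I-\Pi_U)\nabla.\label{eq:harm}
\end{equation}
By the maximum principle, $H_U$ is a stochastic matrix. Its row $x$ is supported on the neighbors of $U$ if $x\in U$, and is a row of the identity otherwise.

An ordering $v_1,\dots,v_n$ of $U$ defines the \emph{elimination functions}
\[
h_i=H_{\{v_1,\dots,v_{i-1}\}}\mathbf{1}_{v_i}.
\]
The function $h_i$ has values in $[0,1]$ and is supported in $\{v_1,\dots,v_i\}$. Its Laplacian vanishes at $v_1,\dots,v_{i-1}$ and is positive only at $v_i$. It follows that the $\nabla h_i$ are mutually orthogonal, and that
\begin{equation}
\|\nabla h_i\|^2=J(h_i)>0,\qquad\Pi_U=\sum_i\frac{\nabla h_i(\nabla h_i)^T}{J(h_i)}.\label{eq:basis}
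\end{equation}
Once $v_1,\dots,v_{i-1}$ are fixed, the $n-i+1$ candidates for $h_i$ sum to at most $1$ at every vertex. For a uniformly random ordering, therefore,
\begin{equation}
\EE[h_i(x)\mid v_1,\dots,v_{i-1}]\le1/(n-i+1).\label{eq:mean}
\end{equation}

\subsection{Choice of the small sets}

Obtain $U_0$ from $V$ by removing one arbitrary vertex and all vertices that meet more than $D$ edges. Since $\dim\G=|V|-1\le m$, its size $n$ satisfies $\dim\G-2m/D\le n\le m$. Order $U_0$ at random, keep the indices $i\le n-\lfloor n/D\rfloor$, and let $\nu(x)$ be the sum of $h_i(x)$ over these indices. From (\ref{eq:mean}) and the inequality $2^t\le1+t$ on $[0,1]$,
\[
\EE\,2^{\nu(x)}\le\prod_{j=\lfloor n/D\rfloor+1}^n\Bigl(1+\frac1j\Bigr)=\frac{n+1}{\lfloor n/D\rfloor+1}\le D.
\]
Fix an ordering for which $\sum_{x\in U_0}2^{\nu(x)}\le nD$, and define the nested level sets
\[
U_{i,l}=\{x:h_i(x)>2^{-l}\}\subseteq U_0,\qquad l=1,\dots,\beta.
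\]

A vertex $x$ belongs to at most $D\nu(x)$ of the sets $U_{i,\beta}$. Discard every index $i$ for which $U_{i,\beta}$ contains a vertex with $\nu(x)>4\beta$. Such a vertex has $\nu(x)\le4\beta D^{-4}2^{\nu(x)}$, and $4\beta\le D$. The number of indices discarded is therefore at most $D\cdot4\beta D^{-4}\cdot nD\le n/D$. Every vertex now belongs to at most $4\beta D\le D^2$ of the remaining sets $U_{i,\beta}$. Hence at most $n/D$ of them have more than $D^3$ elements, and we discard these indices too. The set $\mathcal{I}$ of surviving indices has $|\mathcal{I}|\ge\dim\G-5m/D$.

From now on, $U$ ranges over the sets $U_{i,l}$ with $i\in\mathcal{I}$, counted with multiplicity, and $U_{i,l}$ is given the coefficient $\mu_U=2^{-l}/(16\beta)$. The powers $2^{-l}$ below $h_i(x)$ sum to at most $2h_i(x)$, and $\nu(x)\le4\beta$ on every surviving set. Thus
\begin{equation}
\sum_{U\ni x}\mu_U\le\tfrac12\qquad\text{for all }x\in V.\label{eq:pack}
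\end{equation}
We define
\begin{equation}
X=\sum_U\mu_U\Pi_U,\quad B=I-(I-X)^r,\quad r=64\beta^3.\label{eq:B}
\end{equation}
Each $\Pi_U$ is dominated by the coordinate projection onto the edges that meet $U$, so (\ref{eq:pack}) gives $X\preceq I$. The range of $X$ lies in $\G$. Therefore $0\preceq X\preceq\Pi$, and hence $0\preceq B\preceq\Pi$.

\subsection{Convergence on most gradients}

For $i\in\mathcal{I}$, let
\[
z_i=\nabla h_i/\sqrt{J(h_i)},\qquad z_i'=\nabla h_i^{[0,1/D]}/\sqrt{J(h_i)}.
\]
The $z_i$ are orthonormal, and $\|z_i'\|^2\le1/D$ by (\ref{eq:slice}). The function $h_i-h_i^{[0,1/D]}$ is the sum of the $\beta$ slices over $[2^{-l},2^{1-l}]$, and the $l$th slice is supported in $U_{i,l}$. By (\ref{eq:slice}) and Cauchy--Schwarz, for any $z$,
\begin{align*}
\sum_{i\in\mathcal{I}}\ip{z_i-z_i'}{z}^2&\le\beta\sum_{i\in\mathcal{I}}\sum_{l=1}^\beta2^{-l}\|\Pi_{U_{i,l}}z\|^2\\
&=16\beta^2\ip{z}{Xz}.
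\end{align*}
The matrix $\sum z_i'z_i'^T$ has trace at most $m/D$, so at most $4m/D$ of its eigenvalues exceed $\frac14$. Suppose that $z$ lies in the span of the $z_i$ and is orthogonal to the corresponding eigenvectors. Then $\sum\ip{z_i}{z}^2=\|z\|^2$ and $\sum\ip{z_i'}{z}^2\le\|z\|^2/4$, so the left side above is at least $\|z\|^2/4$.

We have shown that $\ip{z}{Xz}\ge\|z\|^2/(64\beta^2)$ on a subspace of codimension at most $9m/D$ in $\G$. Let $\G'$ be spanned by the eigenvectors of $X$ with eigenvalue at least $1/(64\beta^2)$. By the min--max principle, its codimension in $\G$ is also at most $9m/D$. On $\G'$, the norm of $I-B$ is at most $\mathrm{e}^{-\beta}\le1/D$.

\subsection{Bound on the absolute values}

One sweep acts on functions by the matrix
\[
T=I-\sum_U\mu_U(I-H_U).
\]
By (\ref{eq:pack}) it is stochastic, and by (\ref{eq:harm}), $\nabla T=(I-X)\nabla$. Thus $LT=\nabla^T(I-X)\nabla$ is symmetric, so that $LT=T^TL$. Since $T^T$ does not increase the $\ell_1$ norm,
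\begin{equation}
J(Tf)\le J(f).\label{eq:contract}
\end{equation}
Row $x$ of $T$ is supported on $x$ and on the neighbors of at most $D^2$ sets $U_{i,\beta}$, each having at most $D^3$ vertices of degree at most $D$. So each row of $T$ has at most $D^7$ nonzero entries, and each row of the power $T^k$ has at most $D^{7k}$.

Now give each set $U$ its own uniformly random ordering, with elimination functions $h_{U,j}$. By (\ref{eq:basis}), whatever the orderings,
\begin{equation}
(I-X)^kX=\sum_{U,j}\mu_U\frac{\nabla T^kh_{U,j}\,(\nabla h_{U,j})^T}{J(h_{U,j})}.\label{eq:term}
\end{equation}
For nonnegative $\xi$ and $0\le k<r$, define
\[
Q_k(\xi)=\EE\sum_{U,j}\mu_U\frac{\ip{\xi}{|\nabla T^kh_{U,j}|}^2}{J(h_{U,j})}.
\]
We apply (\ref{eq:l1}) to $f=T^kh_{U,j}$ with $\tau=D^{-7r}$. The factor $J(f)$ is at most the denominator, by (\ref{eq:contract}). By (\ref{eq:mean}), $\EE\sum_jh_{U,j}\le(1+\ln D^3)\mathbf{1}_U\le3\beta\mathbf{1}_U$. Together with (\ref{eq:pack}) and the properties of $T$, this gives, at every vertex $x$,
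\begin{gather*}
\EE\sum_{U,j}\mu_U(T^kh_{U,j})(x)\le\tfrac32\beta,\\
\tau\sum_{U,j}\mu_U\mathbf{1}_{(T^kh_{U,j})(x)>0}\le\tau D^{7k}\cdot\tfrac12D^3\le\tfrac12.
\end{gather*}
Since $1+\ln\frac1\tau\le8r\beta$ and each edge has two ends, we obtain $Q_k(\xi)\le32r\beta^2\|\xi\|^2$.

Taking absolute values and expectations in (\ref{eq:term}), and using Cauchy--Schwarz, we have
\[
\ip{\xi}{|(I-X)^kX|\,\xi'}\le\sqrt{Q_k(\xi)Q_0(\xi')}
\]
for all nonnegative $\xi$ and $\xi'$. Hence $|(I-X)^kX|$ has norm at most $32r\beta^2$. Finally, $B=\sum_{k<r}(I-X)^kX$, so $|B|$ has norm at most $32r^2\beta^2=2^{17}\beta^8$. This proves Lemma~\ref{lem:local}, and with it Theorem~\ref{thm:lower} for flat transforms.

\section{New FFTs with smaller error growth}\label{sec:upper}

By (\ref{eq:kappa}), an FFT with $K=o(\log N)$ must use unbounded cancellation. We will use cancellation to measure rounding errors. The useful fact is that an operation whose exact result is identically zero has $a_g=0$, so its own rounding does not appear in (\ref{eq:err}). All errors in this section are first-order errors.

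\subsection{A kernel with bounded error}

\begin{lemma}\label{lem:kernel}
Every real $n\times n$ matrix $M$ with $\|M\|\le1$ and $n\ge2$ has a linear algorithm with $n^{O(n)}$ flops and $K\le14$.
\end{lemma}

\begin{IEEEproof}
Let $G$ be the integer matrix obtained by rounding the entries of $n^2M$ toward zero, and put $M'=M-G/n^2$. Then $|G_{kj}|\le n^2$, $\|G\|\le2n^2$, and $|M'_{kj}|\le n^{-2}$. For each row $G_k$, fix a lattice path from $0$ to $G_k$ that takes $|G_{kj}|$ steps in the direction $\sgn(G_{kj})\ve_j$. A step between the points $o$ and $o+\ve_j$ is denoted by $(o,j)$, and has $\|o\|_1\le n^3$. Define the boxes
\[
\mathcal{B}=\{0,\dots,n^4-1\}^n,\qquad\mathcal{B}^+=\{-n^3,\dots,n^4+n^3\}^n.
\]
The method is shown in Algorithm~\ref{alg:kernel}. It uses $n^{O(1)}|\mathcal{B}^+|=n^{O(n)}$ flops. In exact arithmetic, every $E_j(p)$ is zero and $z_k(p)=z_k=(Gx)_k$, so the output is $Mx$.

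\begin{algorithm}
\begin{algorithmic}
\item[\textbf{function}] $y\leftarrow\mathbf{kernel}_M(x)$:
\FOR{$p\in\mathcal{B}^+$}
\STATE $Y(p)\leftarrow\sum_jp_jx_j$
\ENDFOR
\FOR{all $p,j$ with $p,\,p+\ve_j\in\mathcal{B}^+$}
\STATE $E_j(p)\leftarrow[Y(p+\ve_j)-Y(p)]-x_j$
\ENDFOR
\FOR{$k=1$ to $n$}
\FOR{$p\in\mathcal{B}$}
\STATE $E\leftarrow\sum_{(o,j)\text{ on path }k}\sgn(G_{kj})E_j(p+o)$
\STATE $z_k(p)\leftarrow[Y(p+G_k)-Y(p)]-E$
\ENDFOR
\STATE $z_k\leftarrow z_k(0)+|\mathcal{B}|^{-1}\sum_{p\in\mathcal{B}}[z_k(p)-z_k(0)]$
\STATE $y_k\leftarrow n^{-2}z_k+\bigl(\sum_jM'_{kj}x_j\bigr)$
\ENDFOR
\end{algorithmic}
\caption{\label{alg:kernel}Product of a small matrix and a vector, with worst-case error growth independent of $n$.}
\end{algorithm}

Let all $|\delta_g|\le1$. Let $\theta(p)$ be the error in $Y(p)$, and let $\delta_j(p)$ be the relative error committed by the inner subtraction in $E_j(p)$. That subtraction has exact result $x_j$, so the error in $E_j(p)$ is
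\[
\theta(p+\ve_j)-\theta(p)+\delta_j(p)x_j.
\]
Along a path the $\theta$ terms telescope to $\theta(p+G_k)-\theta(p)$, and they cancel in $z_k(p)$. The error in $z_k$ is the mean of the errors in the $z_k(p)$, plus one more rounding. It therefore equals
\[
\Delta_k(Gx)_k-\sum_{(o,j)}\sgn(G_{kj})\,x_j\,\frac1{|\mathcal{B}|}\sum_{p\in\mathcal{B}}\delta_j(p+o),
\]
where $|\Delta_k|\le3$.

Let $\bar\delta_j$ be the mean of $\delta_j$ over $\mathcal{B}$. Translating the box by $o$ changes this mean by at most $2\|o\|_1/n^4\le2/n$. Thus all rows see nearly the same perturbation of $x$, and the error in $z$ is
\[
\operatorname{diag}(\Delta)\,Gx-G\operatorname{diag}(\bar\delta)\,x+\zeta,\qquad|\zeta_k|\le2n\|x\|_1.
\]
Its norm is at most $(6+2+2)n^2\|x\|$, which contributes $10\|x\|$ to the error in $y$. The multiplications by $n^{-2}$ add at most $2\|x\|$. The direct product $M'x$ has error at most $\|x\|_1/n$ in each component, and so at most $\|x\|$ in norm. The final additions add at most $\|x\|$.
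\end{IEEEproof}

\subsection{FFT from the kernel}

Let $n\le N$ be powers of two, with $n\ge2$. The radix-$n$ Cooley--Tukey factorization writes the unitary DFT as a product of $\lceil\ln N/\ln n\rceil$ unitary stages. When the twiddle factors are absorbed, each stage is, up to permutations, a direct sum of real orthogonal blocks of size at most $2n$. We apply each block by Algorithm~\ref{alg:kernel}. The blocks act on disjoint coordinates, so each stage has $K\le14$, and the later stages preserve the norm of its error. If $n>N$, we use a single block. Thus, for every power of two $n\ge2$, there is an algorithm with
\begin{equation}
\text{flops}\le n^{Cn}N\ln N,\qquad K\le C\Bigl(1+\frac{\ln N}{\ln n}\Bigr),\label{eq:newfft}
\end{equation}
where $C$ is an absolute constant.

\subsection{Mean error from total weight}

The first inequality in (\ref{eq:fromW}) has a converse.

\begin{lemma}\label{lem:repeat}
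Suppose that a transform with $N$ orthonormal rows has a linear algorithm with $S_0\ge N$ flops and total weight $W$. For every $\rho\ge2$, it has one with $R\le\rho$ and $O(S_0+W^2/(N\rho^2))$ flops.
\end{lemma}

\begin{IEEEproof}
Perform operation $g$ on the same operands
\[
m_g=\max\bigl(1,\lceil2w_gW/(N\rho^2)\rceil\bigr)
\]
times, with results $v_g^{(i)}$, and pass $v_g^{(1)}$ to the later operations. Alongside each value we carry a correction $t_g$, which is zero for the inputs. To form $t_g$, apply operation $g$ to the corrections of its operands, and add $m_g^{-1}\sum_i(v_g^{(i)}-v_g^{(1)})$. For each output, return $v_g^{(1)}+t_g$. The flop count is $O(N+\sum m_g)$, which is as claimed.

Every operation used to form a correction has exact result zero. By induction, the error in $v_g^{(1)}+t_g$ is that of the original algorithm with each $\delta$ replaced by the mean of the $\delta$'s of its copies. Each copy of $g$ therefore has weight $w_g/m_g$, while each final addition has weight $1$. Hence
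\[
R^2=1+\frac1N\sum_g\frac{w_g^2}{m_g}\le1+\frac{\rho^2}2\le\rho^2.
\]
\end{IEEEproof}

\section{Flop counts for the DFT}\label{sec:counts}

We can now prove Theorem~\ref{thm:tight} for the DFT, which is a flat transform of real size $2N$. (The factor of two affects only the constants.) Both lower bounds follow from Theorem~\ref{thm:lower}, since in part~(a) we have $A\le S$ and $\ln N\le S/N$.

For the upper bound in~(a), choose the largest power of two $n$ with $n^{Cn}\le S/(N\ln N)$. The hypothesis on $S$ implies that $S/(N\ln N)\ge(S/N)^{\eta/(1+\eta)}$. Hence $\ln n\ge\frac12\ln\ln(S/N)$ for large $N$, and (\ref{eq:newfft}) gives the stated value of $K$.

For~(b), start from the algorithm of part~(a) with at most $S_0=N(\ln N)^{1+\eta}$ flops. By (\ref{eq:fromW}), its total weight is
\[
W=O(NK)=O\left(\frac{N\ln N}{\ln\ln\ln N}\right).
\]
Lemma~\ref{lem:repeat} then gives $R\le\rho$ with
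\[
O\left(N(\ln N)^{1+\eta}+\frac{N\ln^2N}{\rho^2(\ln\ln\ln N)^2}\right)
\]
flops. The second term dominates when $\rho\le(\ln N)^{1/2-\eta}$, which completes the proof. Starting instead from (\ref{eq:newfft}) with $n=2$ gives $O(N\log^2N/\rho^2)$ flops for all $2\le\rho\le\sqrt{\ln N}$, as used in the last row of Table~\ref{tab:summary}.

\section{DCT-IV, DST-IV, and MDCT from DFT}\label{sec:dct}

The argument of Sec.~\ref{sec:counts} applies to any transform for which (\ref{eq:mainR}), (\ref{eq:mainK}), and (\ref{eq:newfft}) hold. We verify these for the remaining three transforms, using the reductions described in~\cite{ShaoJo}.

The orthonormal DCT-IV has the flat matrix
\[
F_{kj}=\sqrt{2/N}\cos\bigl[\tfrac\pi N(j+\tfrac12)(k+\tfrac12)\bigr],\qquad0\le j,k<N.
\]
Form a sequence $\tilde x$ of length $8N$ with $x_j$ at the indices $2j+1$ and $8N-2j-1$, with $-x_j$ at the indices $4N\pm(2j+1)$, and with zeros elsewhere. Output $2k+1$ of the unitary DFT of $\tilde x$ is $(Fx)_k$. Since $\|\tilde x\|=2\|x\|$, the bounds (\ref{eq:newfft}) carry over with a larger $C$. The DST-IV is also flat. It is obtained from the DCT-IV by alternating the signs of the inputs and reversing the outputs, so the same conclusions hold for it.

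The MDCT has $2N$ inputs and $N$ outputs. Normalized to have orthonormal rows, it consists of $N$ signed sums of disjoint pairs of inputs, followed by $F/\sqrt2$. The extra steps add $O(N)$ flops and $O(1)$ to $K$, so (\ref{eq:newfft}) holds again. Conversely, take any linear MDCT algorithm, set one input of each pair to zero, and multiply the outputs by $\sqrt2$. The result computes $F$ up to a signed permutation of the inputs, with the same additions. Each $a_g$ has been replaced by a coordinate projection of itself, and each $b_g$ by $\sqrt2b_g$, so the weight of each addition has grown by a factor of at most $\sqrt2$. Hence (\ref{eq:trivial}) and (\ref{eq:W}) hold for the MDCT algorithm up to this factor, and (\ref{eq:fromW}) gives (\ref{eq:mainR}) and (\ref{eq:mainK}). This completes the proofs of Theorems~\ref{thm:lower} and~\ref{thm:tight}.

\section{Concluding remarks}

For linear algorithms in the standard model, we have found the order of the least worst-case error for every flop budget of at least $N(\log N)^{1+\eta}$, and the order of the least flop count for every mean growth between $2$ and $(\log N)^{1/2-\eta}$. The main question left open is the count at $R\asymp\sqrt{\log N}$, which we have placed between $N\log N/(\log\log\log N)^2$ and $N\log N$. By (\ref{eq:kappa}), an algorithm with this accuracy and $o(N\log N)$ flops would need unbounded cancellation. No rescaling of an FFT with bounded cancellation can provide one, since rescaling does not change $\kappa$. We have also not determined the tradeoff for larger $R$, and (\ref{eq:mainR}) gives no superlinear bound once $R$ reaches $\log N$. Finally, the cost of Algorithm~\ref{alg:kernel} is far too large for practical use. Its purpose is to show that the iterated logarithms in the lower bounds belong to the problem.

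\end{document}
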